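# Admissible and Dominating Linear Estimators: A Proof From the Parallelogram Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider linear estimation of a deterministic vector in a linear regression model with positive definite noise covariance, under the mean-squared error (MSE) criterion. A theorem of Eldar states that, on any nonempty parameter set, minimizing the worst-case MSE difference from a given linear estimator decides whether that estimator is admissible among linear estimators. If it is not, the minimizer is admissible and strictly dominates it. We derive the entire theorem, including existence of the minimizer, from one inequality that follows from the parallelogram law. No result of convex analysis is used. For a full-column-rank model and a nondegenerate ellipsoid centered at the origin, we also give an elementary proof of Eldar's explicit optimality conditions, without the Karush–Kuhn–Tucker theorem.**

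***Index Terms*—Admissible estimators, dominating estimators, linear estimation, mean-squared error (MSE), parallelogram law, regression.**

## I. Introduction

A basic task in estimation is to recover a fixed vector $x$ from noisy observations $y=Hx+w$. The mean-squared error (MSE) of a linear estimator is a function of $x$, so two estimators can be ranked unambiguously only when one of these functions lies below the other. An estimator that cannot be improved in this sense is called admissible. One would like both a test for admissibility and a way to improve an estimator that fails the test.

Admissible linear estimators were characterized by Cohen [1] and Rao [2] for unrestricted parameters, by Hoffmann [3] for ellipsoids, and by LaMotte [4] for general linear models. Eldar [5] showed that, on an arbitrary parameter set, a single minimax problem provides both the test and the improvement. This is the main theorem of [5], and the same construction underlies the MSE bounds in [6], [7].

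The simplest proof of this theorem known to us is the one in [5]. It obtains a minimizer from an existence theorem for continuous coercive functions, and uniqueness from strict convexity of a supremum. It then analyzes the admissibility test in both directions. Finally, it applies the test to a second minimax problem, centered at the minimizer, and argues by contradiction.

In this paper, we replace these steps by one inequality, which says that any two nearly optimal estimators are close to each other. Existence and uniqueness follow together, and each remaining claim takes a line or two. The proof in [5] is already short, so the gain lies mainly in what the argument needs: there is no coercivity, no convex analysis, and no second problem. We also avoid two steps of [5] that require repair when the parameter set is not compact (see Section VI). The saving in length is greater on an ellipsoid, where [5] reaches its optimality conditions through a reduction lemma, a semidefinite reformulation, the Karush–Kuhn–Tucker (KKT) theorem, and two appendices.

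The theorems below are known, and the devices in our proofs are classical. Our inequality is modeled on the standard proof of the nearest-point theorem in Hilbert space [8, Th. 4.10]. As in [5], uniqueness ultimately comes from the variance term. That a unique minimax rule is admissible is a textbook principle [9, Ch. 5]. On the ellipsoid we use least favorable moment matrices, as Pilz [10] and Gaffke and Heiligers [11] do for the minimax MSE problem, and a standard perturbation argument for saddle points [12, Ch. VI]. Our contribution is to assemble these ideas into shorter proofs, none of which relies on the cited results.

Section II fixes the setting, and Section III proves the main theorem. Sections IV and V treat domination and admissibility on an ellipsoid. Section VI gives two examples concerning the steps that our proof avoids.

## II. Problem Formulation

We write $(\cdot)^*$ for the conjugate transpose and $\operatorname{Tr}$ for the trace. The relation $X\succeq Y$ ($X\succ Y$) means that $X-Y$ is Hermitian and nonnegative (positive) definite.

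The observations are
$$
y=Hx+w,
$$
where $H$ is a known $n\times m$ matrix and $w$ has zero mean and covariance $C_w\succ0$. The deterministic vector $x$ belongs to a nonempty set $\mathcal U\subseteq\mathbb C^m$, which need not be bounded, closed, or convex. We identify the linear estimator $Gy$ with the $m\times n$ matrix $G$. Its MSE is
$$
\epsilon(G,x)=\|(I-GH)x\|^2+\|G\|_w^2,\qquad \|G\|_w^2=\operatorname{Tr}(GC_wG^*). \tag{1}
$$
Since $C_w\succ0$, $\|\cdot\|_w$ is a Euclidean norm on matrices.

We say that $G$ *dominates* $G'$ if $\epsilon(G,x)\le\epsilon(G',x)$ for all $x\in\mathcal U$, with strict inequality for some $x\in\mathcal U$. It *strictly dominates* $G'$ if the inequality is strict throughout $\mathcal U$. An estimator is *admissible* if no linear estimator dominates it.

Given an estimator $G_0$, define
$$
\mathcal M(G)=\sup_{x\in\mathcal U}\{\epsilon(G,x)-\epsilon(G_0,x)\},\qquad V=\inf_G\mathcal M(G).
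$$
The value $\mathcal M(G)=+\infty$ is allowed. However, $V$ is finite, because $\epsilon\ge0$ and $\mathcal M(G_0)=0$ give $-\epsilon(G_0,x)\le V\le0$ for any $x\in\mathcal U$.

## III. Admissibility and Domination on Arbitrary Parameter Sets

The following is the main theorem of [5]. The rank condition on $H$ imposed there is not needed.

**Theorem 1** ([5, Th. 1]): *Let $C_w\succ0$, let $\mathcal U\subseteq\mathbb C^m$ be nonempty, and let $G_0$ be any linear estimator. Then:*

1) *$\mathcal M$ has exactly one minimizer $\widehat G$;*
2) *$G_0$ is admissible if and only if $\widehat G=G_0$, and this holds if and only if $V=0$;*
3) *if $V<0$, then $\widehat G$ strictly dominates $G_0$;*
4) *$\widehat G$ is admissible.*

*Proof:* Apply the parallelogram law to both squared norms in (1), and discard the nonpositive term $-\frac14\|(G-G')Hx\|^2$. This gives
$$
\epsilon\Big(\frac{G+G'}2,x\Big)\le\frac12\epsilon(G,x)+\frac12\epsilon(G',x)-\frac14\|G-G'\|_w^2. \tag{2}
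$$
Subtract $\epsilon(G_0,x)$ and take the supremum over $x$. The left side is then at least $V$, so
$$
\boxed{\ \tfrac12\|G-G'\|_w^2\le\big(\mathcal M(G)-V\big)+\big(\mathcal M(G')-V\big).\ } \tag{3}
$$

1\) By (3), a sequence with $\mathcal M(G_k)\to V$ is Cauchy. Its limit $\widehat G$ satisfies $\epsilon(\widehat G,x)-\epsilon(G_0,x)\le\lim\mathcal M(G_k)=V$ for each $x\in\mathcal U$, so it is a minimizer. By (3), any two minimizers coincide.

3\) If $V<0$, then $\epsilon(\widehat G,x)\le\epsilon(G_0,x)+V<\epsilon(G_0,x)$ on $\mathcal U$.

4\) If $\epsilon(G,x)\le\epsilon(\widehat G,x)$ on $\mathcal U$, then $\mathcal M(G)\le V$, so $G=\widehat G$.

2\) If $V=0$, then $G_0$ is a minimizer, so it equals $\widehat G$ and is admissible by 4). Otherwise $V<0$, and by 3), $G_0$ is inadmissible and differs from $\widehat G$. ∎

Inequality (3) also measures the improvement. Applied to the pair $\widehat G,G_0$, it yields
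$$
\epsilon(\widehat G,x)\le\epsilon(G_0,x)-\tfrac12\|\widehat G-G_0\|_w^2,\qquad x\in\mathcal U .
$$

## IV. Optimality Conditions on an Ellipsoid

Theorem 1 is now fully proved. We turn to the explicit description of $\widehat G$ when $H$ has rank $m$ and
$$
\mathcal U=\{x\in\mathbb C^m: x^*Tx\le U^2\},\qquad T\succ0,\quad U>0. \tag{4}
$$
Set
$$
Q=H^*C_w^{-1}H,\qquad A=(I-G_0H)^*(I-G_0H),\qquad Z_G=(I-GH)^*(I-GH)-A .
$$
The MSE difference depends on $x$ only through $xx^*$. We therefore introduce the compact convex set
$$
\mathcal K=\{P\succeq0:\operatorname{Tr}(TP)\le U^2\},
$$
which contains $xx^*$ for every $x\in\mathcal U$, and the function
$$
\Delta(G,P)=\operatorname{Tr}(Z_GP)+\|G\|_w^2-\|G_0\|_w^2 .
$$
It is affine in $P$, and $\Delta(G,xx^*)=\epsilon(G,x)-\epsilon(G_0,x)$.

### A. Optimizing Each Argument

For fixed $P\succeq0$, the function $\Delta$ is quadratic in $G$. Completing the square, with $Y=C_w+HPH^*\succ0$ and $G_P=PH^*Y^{-1}$, gives
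$$
\Delta(G,P)=\Delta(G_P,P)+\operatorname{Tr}\big((G-G_P)Y(G-G_P)^*\big). \tag{5}
$$
Thus $G_P$, which depends continuously on $P$, minimizes $\Delta(\cdot,P)$. The next lemma handles the other argument.

**Lemma 1:** *For every $G$ and every $P\in\mathcal K$, we have $\Delta(G,P)\le\mathcal M(G)$. Equality holds if and only if, for some $\lambda\ge0$,*
$$
Z_G\preceq\lambda T,\qquad(\lambda T-Z_G)P=0,\qquad\lambda\big(U^2-\operatorname{Tr}(TP)\big)=0. \tag{6}
$$

*Proof:* Write $\max_{x\in\mathcal U}x^*Z_Gx=\lambda_0U^2$. By scaling $x$, we see that $\lambda_0$ is the least $\lambda\ge0$ with $Z_G\preceq\lambda T$. For every such $\lambda$,
$$
\mathcal M(G)-\Delta(G,P)=\lambda_0U^2-\operatorname{Tr}(Z_GP)\le\operatorname{Tr}\big((\lambda T-Z_G)P\big)+\lambda\big(U^2-\operatorname{Tr}(TP)\big),
$$
with equality at $\lambda=\lambda_0$. Both terms on the right are nonnegative. They vanish exactly when (6) holds, since $\operatorname{Tr}(XP)=0$ is equivalent to $XP=0$ for $X,P\succeq0$. ∎

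### B. Necessary and Sufficient Conditions

**Lemma 2:** *We have $G=\widehat G$ if and only if $G=G_P$ for some $P\in\mathcal K$ with $\mathcal M(G_P)=\Delta(G_P,P)$.*

*Proof:* If $P$ has this property, then Lemma 1 and (5) give, for every $G'$,
$$
\mathcal M(G')\ge\Delta(G',P)\ge\Delta(G_P,P)=\mathcal M(G_P).
$$
Hence $G_P=\widehat G$ by Theorem 1. It remains to find one such $P$.

Let $P$ maximize the continuous function $\varphi(P)=\Delta(G_P,P)$ on $\mathcal K$. For $x\in\mathcal U$ and $0<t<1$, put $P_t=(1-t)P+txx^*\in\mathcal K$. By affinity and (5),
$$
\varphi(P)\ge\varphi(P_t)=(1-t)\Delta(G_{P_t},P)+t\Delta(G_{P_t},xx^*)\ge(1-t)\varphi(P)+t\Delta(G_{P_t},xx^*).
$$
Therefore $\Delta(G_{P_t},xx^*)\le\varphi(P)$. Letting $t\to0$ and then taking the supremum over $x$ gives $\mathcal M(G_P)\le\Delta(G_P,P)$. Lemma 1 supplies the reverse inequality. ∎

The conditions of [5] are these two lemmas after a change of variable.

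**Theorem 2** ([5, Th. 2]): *Let $C_w\succ0$, let $H$ have rank $m$, and let $\mathcal U$ be given by (4). Then $G=\widehat G$ if and only if $G=BQ^{-1}H^*C_w^{-1}$, where for some $\lambda\ge0$:*

1) $QB=B^*Q$;
2) $0\preceq QB\prec Q$;
3) $(I-B)^*(I-B)\preceq\lambda T+A$;
4) $(I-B)^*(I-B)B=(\lambda T+A)B$;
5) $\operatorname{Tr}\big(B(I-B)^{-1}Q^{-1}T\big)\le U^2$;
6) $\lambda\big(\operatorname{Tr}(B(I-B)^{-1}Q^{-1}T)-U^2\big)=0$.

*Proof:* For $P\succeq0$, let $B=P(P+Q^{-1})^{-1}$. Since $Q^{-1}H^*C_w^{-1}Y=(P+Q^{-1})H^*$, we have
$$
G_P=BQ^{-1}H^*C_w^{-1},\qquad G_PH=B,\qquad Q-QB=(P+Q^{-1})^{-1}.
$$
Inversion reverses the order of positive definite matrices. The last identity therefore shows that $P\mapsto B$ is a bijection from $\{P\succeq0\}$ onto the matrices with $0\prec Q-QB\preceq Q$, which are those satisfying 1) and 2). Its inverse is $P=B(I-B)^{-1}Q^{-1}$.

Under this bijection, $P\in\mathcal K$ is condition 5). The three relations in (6), with $G=G_P$, are 3), 4), and 6). For 4), note that $B$ is $P$ multiplied on the right by an invertible matrix. Lemmas 1 and 2 complete the proof. ∎

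## V. Admissible Estimators on an Ellipsoid

Combining the two theorems recovers the known characterization of admissibility [3], [5, Th. 6].

**Corollary 1:** *Under the assumptions of Theorem 2, $G_0$ is admissible if and only if $G_0=BQ^{-1}H^*C_w^{-1}$ for some $B$ satisfying conditions 1), 2), and 5).*

*Proof:* By Theorem 1, admissibility is equivalent to $G_0=\widehat G$, so necessity follows from Theorem 2. Conversely, if $G_0$ has the stated form, then $B=G_0H$ and $(I-B)^*(I-B)=A$. Conditions 3), 4), and 6) then hold with $\lambda=0$, and so $G_0=\widehat G$. ∎

## VI. Examples

We give two scalar examples ($m=n=1$) that explain why the proof of Theorem 1 is based on (3).

### A. The Objective Need Not Be Continuous

In [5], existence of $\widehat G$ is justified by continuity and coercivity of $\mathcal M$. Take $H=C_w=G_0=1$ and $\mathcal U=\mathbb C$. Then
$$
\mathcal M(G)=\sup_x\{|1-G|^2|x|^2+|G|^2-1\}
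$$
equals $0$ at $G=1$ and $+\infty$ elsewhere. The argument of [5] can be repaired using lower semicontinuity. Our proof needs only continuity of $\epsilon(\cdot,x)$ for each fixed $x$.

### B. Strict Convexity Is Not Enough

In [5], strict convexity of $\mathcal M$ is inferred from that of each $\epsilon(\cdot,x)$, and Theorem 1 is said to extend to all continuous, coercive, strictly convex error measures. Consider
$$
e(G,x)=\max(|G|,1)+x|G|^2,\qquad\mathcal U=(0,1],\qquad G_0=1 .
$$
This measure is continuous, and it is coercive and strictly convex in $G$ for every $x\in\mathcal U$. Nevertheless, $\sup_x\{e(G,x)-e(1,x)\}$ vanishes for $|G|\le1$ and is positive for $|G|>1$. The minimizer is thus not unique. Moreover, $V=0$ although $G=0$ strictly dominates $G_0$.

The MSE escapes this difficulty because the last term in (2) is independent of $x$. Our proof applies, up to constants, to any finite nonnegative error measure that is continuous in $G$ and satisfies (2) with $\frac14$ replaced by a positive constant.

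## VII. Conclusion

We showed that the admissibility and domination theorem of [5] follows, for every nonempty parameter set, from the single inequality (3). On a nondegenerate centered ellipsoid with a full-column-rank model, the explicit optimality conditions follow by completing a square and maximizing a continuous function over a compact set. We did not revisit the closed-form solutions of [5] or its explicit conditions for $\mathcal U=\mathbb C^m$, although Theorem 1 covers that set. It would be useful to extend the argument of Section IV to sets such as the nonnegative orthant, for which the set of moment matrices is unbounded and harder to describe.

## References

[1] A. Cohen, "All admissible linear estimates of the mean vector," *Ann. Math. Statist.*, vol. 37, pp. 458–463, 1966.

[2] C. R. Rao, "Estimation of parameters in a linear model," *Ann. Statist.*, vol. 4, pp. 1023–1037, 1976.

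[3] K. Hoffmann, "Admissibility of linear estimators with respect to restricted parameter sets," *Math. Operationsforsch. Statist. Ser. Statist.*, vol. 8, pp. 425–438, 1977.

[4] L. R. LaMotte, "Admissibility in linear estimation," *Ann. Statist.*, vol. 10, no. 1, pp. 245–255, 1982.

[5] Y. C. Eldar, "Comparing between estimation approaches: Admissible and dominating linear estimators," *IEEE Trans. Signal Process.*, vol. 54, no. 5, pp. 1689–1702, 2006.

[6] Y. C. Eldar, "Uniformly improving the Cramér–Rao bound and maximum-likelihood estimation," *IEEE Trans. Signal Process.*, vol. 54, no. 8, pp. 2943–2956, 2006.

[7] Y. C. Eldar, "Rethinking biased estimation: Improving maximum likelihood and the Cramér–Rao bound," *Found. Trends Signal Process.*, vol. 1, no. 4, pp. 305–449, 2008.

[8] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York: McGraw-Hill, 1987.

[9] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed. New York: Springer, 1998.

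[10] J. Pilz, "Minimax linear regression estimation with symmetric parameter restrictions," *J. Statist. Plann. Inference*, vol. 13, pp. 297–318, 1986.

[11] N. Gaffke and B. Heiligers, "Bayes, admissible, and minimax linear estimators in linear models with restricted parameter space," *Statistics*, vol. 20, pp. 487–508, 1989.

[12] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*. Amsterdam: North-Holland, 1976.
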